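# Average-Case Lower Bounds for Branch and Bound in Bayesian Network Structure Learning from Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a small sample makes exact Bayesian network structure learning easy. The data are $n=\lfloor N^c\rfloor$ samples of $N$ independent binary variables with a common rational bias $p\ne1/2$. The prior over structures is uniform, and the score is Jeffreys, K2, BDeu or MDL. For $c>4$, the known branch and bound (B&B) rule finishes in quasi-polynomial time with high probability. For every sufficiently small rational $c>0$ and every $\varepsilon>0$, we prove that B&B with branching on parent sets needs $2^{N^{1-\varepsilon}}$ leaves, with probability at least $0.9$ for large $N$. This needs no complexity assumption, and holds even if the bounds use all cluster constraints and sums of squares of degree $N^{1-\varepsilon}$. For the same $c$, we reduce the refutation of random 3-SAT to exact learning on these data. Hence Feige's hypothesis, for randomized algorithms, excludes every exact learner that usually halts on them in polynomial time.

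## 1 Introduction

We consider finding a Bayesian network structure of maximum posterior probability from $n$ samples of $N$ variables. Dynamic programming solves this Bayesian network structure learning (BNSL) problem in about $2^N$ steps [16].

Much work tries to avoid that cost by upper bounds on the score. De Campos and Ji [8], Suzuki [17], and Correia, Cussens and de Campos [5] gave bounds that discard parent sets. Other bounds, from linear programming [6, 11] or pattern databases [20], discard sets of whole structures.

Suzuki [17] observed that his bounds save more when $n$ is smaller, and proposed exact BNSL with $n\ll N$ as the next goal. The known hardness results [3, 4, 12] do not decide the prospects of this proposal. They concern specially constructed inputs, whereas the proposal concerns data sampled from an ordinary network. We know of no earlier average-case lower bound for exact BNSL.

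We show that the proposal fails asymptotically even when the true network has no edges. With few samples, each variable has many parent sets that score well by chance, and it is hard to certify the best acyclic choice among them.

For the data and scores described in the abstract, our contributions are these:

1. If $c>4$, existing B&B finishes in time $N^{O(\log N)}$ with high probability (Theorem 1).
2. If $c$ is small, almost all the high-scoring parent sets in a class defined below can be replaced by externally supplied random sets, without changing the distribution of the data (Theorem 2).
3. If $c$ is small, every B&B search in the model of Section 2.2 has $2^{N^{1-\varepsilon}}$ leaves with probability at least $0.9$ (Theorem 3).
4. If $c$ is small, any exact learner that halts in time $T$ with probability $1/2$ yields a refutation algorithm for random 3-SAT on $N/2$ variables, with time $O(T)+N^{O(1)}$ (Theorem 4).

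Daniely, Linial and Shalev-Shwartz [7] used Feige's hypothesis [9] to show that more data can speed up the learning of halfspaces. Proving that certification is hard by hiding an unusually good solution is also an established idea [1, 9]. We take Lemma 1 from Feige, and we carry a sum-of-squares lower bound through a reduction as Tulsiani [19] does. The new ingredient is Theorem 2, which hides a formula in a table of independent bits.

Section 2 defines the scores, the B&B model and the random inputs. Section 3 analyzes the scores of random data. Section 4 proves the two lower bounds, and Section 5 discusses their limits.

## 2 Preliminaries

### 2.1 Learning Bayesian network structures

Let $V=\{1,\dots,N\}$, and let $X=(x_{i,v})\in\{0,1\}^{n\times N}$ have columns $X_v$. A *structure* $G=(\Pi_1,\dots,\Pi_N)$ is a choice of parent sets with no directed cycle.

A set $S\subseteq V$ divides the rows into $2^{|S|}$ *cells* according to the values of its variables. For $u\notin S$, the local score $Q(u|S)$ is a product over the cells. A cell with $m$ rows, in which $X_u$ has $b$ ones, contributes
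$$\frac{\mathrm{Beta}(b+a,\,m-b+a)}{\mathrm{Beta}(a,a)}.$$
Here $a=1/2$ for Jeffreys, $a=1$ for K2, and $a=a_0/2^{|S|+1}$ for BDeu, with $a_0>0$ fixed. For MDL the factor is $n^{-1/2}(b/m)^b(1-b/m)^{m-b}$, or $n^{-1/2}$ if $m=0$.

We fix one of these scores and put
$$Q(G):=\prod_uQ(u|\Pi_u),\qquad \mathrm{opt}:=\max_G\log Q(G).$$
Logarithms are natural unless a base is shown.

### 2.2 Branch & bound approach

The first phase of exact BNSL discards parent sets that score no better than one of their subsets. If $S$ has $\gamma(S)$ nonempty cells, then
$$Q(u|T)\le2^{-\gamma(S)}\quad\text{for all }T\supseteq S,\tag{1}$$
because each nonempty cell contributes at most $1/2$ when $n\ge4$. This is the bound of [8]. The bounds of [17] improve it for constant $a$.

The second phase searches over structures. We model it as follows.

- A *box* is the set of structures with $\Pi_u\in\mathcal P_u$ for all $u$, where the $\mathcal P_u$ are arbitrary collections of sets.
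- A function of $G$ is *$d$-local* if it is a sum of functions that each depend on at most $d$ parent sets.
- For nonempty $C\subseteq V$, let $s_C(G)$ count the members of $C$ with no parent in $C$. Every structure satisfies the *cluster constraint* $s_C(G)\ge1$ [11].

A *$d$-local certificate* of the bound $B$ for a box is an identity
$$B-\log Q(G)=\sum_jh_j(G)^2+\sum_C\mu_C\,(s_C(G)-1)\tag{2}$$
that holds for all structures in the box, with each $h_j$ $d$-local and each $\mu_C\ge0$.

Branching on edges or on parent sets produces leaves that are boxes and cover all structures. A nonnegative function of $d$ parent sets is the square of a $d$-local function. Thus (2) includes pattern databases with groups of size $d$. By duality, it also includes the linear program with all cluster constraints and all valid inequalities on $d$ parent sets.

The first phase is included as well. Suppose boxes cover only the structures that survive it. Replace each $\Pi_u$ by its best surviving subset. The preimage of a box under this map is a box. The map can only increase each term of $\log Q$ and of $s_C$, so a certificate for a box gives one for its preimage.

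### 2.3 Random formulas

A *random formula* has $M$ Boolean variables and $\Delta M$ independent clauses, where $\Delta$ is a constant. Each clause is a uniform ordered triple of literals on distinct variables.

A randomized algorithm *refutes* random formulas if it answers "unsatisfiable" with probability at least $0.9$ on a random formula, and at most $0.01$ on each satisfiable formula. Repetition makes the latter error exponentially small while most formulas are still refuted. *Feige's hypothesis* [9], which we use for randomized algorithms, says that no constant $\Delta$ permits refutation in polynomial time.

For an assignment $\omega\in\{\pm1\}^M$, let $\alpha(\omega)$ and $\beta(\omega)$ be the fractions of clauses with three true and with three false literals.

**Lemma 1** (Feige [9]) For large $\Delta$, there is a polynomial-time test that a random formula passes with probability $1-o(1)$. For every formula that passes, $\alpha+\beta-0.24$ is a sum of squares of affine functions on $\{\pm1\}^M$.

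Proof. Three signs $y_1,y_2,y_3$ are equal with indicator $(1+y_1y_2+y_1y_3+y_2y_3)/4$. Hence $\alpha+\beta=1/4+\omega^TA\omega$ for a symmetric matrix $A$ determined by the formula. Hoeffding's inequality and a union bound give $\max_{\omega,\omega'}|\omega^TA\omega'|=O(\Delta^{-1/2})$ with probability $1-o(1)$. Grothendieck's inequality and semidefinite duality then give a diagonal $A'$ with $A+A'\succeq0$ and trace $O(\Delta^{-1/2})$. The test uses semidefinite programming to find such a matrix with trace at most $0.01$. ∎

A *pseudo-solution of degree $d$* is a linear functional $\tilde E$ on functions of $\omega$ such that
$$\tilde E1=1,\qquad \tilde Eh^2\ge0,\qquad \tilde E(\beta h^2)=0$$
for all polynomials $h$ of degree at most $d$. In particular, $\tilde E$ is nonnegative on nonnegative functions of at most $d$ bits. Evaluation at a satisfying assignment is a pseudo-solution of every degree.

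We use the following theorem of Grigoriev [10] and Schoenebeck [15]; see also [13, Theorem 1.2 and Remark 1.3].

**Fact A** For each $\Delta$ there is $\delta>0$ such that, for large $M$, a random formula has a pseudo-solution of degree $\delta M$ with probability at least $0.99$.

### 2.4 Random data

Fix rational numbers $c>0$ and $p\in(0,1)\setminus\{1/2\}$. *Random data* have $n=\lfloor N^c\rfloor$ rows and independent entries, each equal to 1 with probability $p$. We write $P$ for this law. Asymptotic notation refers to $N\to\infty$, and "w.h.p." means with probability $1-o(1)$. A probability is *negligible* if it is eventually smaller than every power of $N$.

For nonempty $U\subseteq V$, put
$$\tilde x_{i,v}:=\frac{x_{i,v}-p}{\sqrt{p(1-p)}},\qquad Z_U:=\frac1{\sqrt n}\sum_{i=1}^n\prod_{v\in U}\tilde x_{i,v}.$$
The products belonging to different sets $U$ are orthonormal.

Zaitsev's theorem [21], in the form [2, (1.1)], concerns a sum of independent centered vectors in $\mathbb R^d$ of norm at most $b$. It couples the sum with a centered Gaussian of the same covariance, so that their distance exceeds $t$ with probability at most $C_1d^2\exp(-C_2t/(d^2b))$, for absolute constants $C_1,C_2>0$. This gives:

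**Fact B** Any fixed number of statistics $Z_U$, for distinct sets of bounded size, can be coupled with independent standard Gaussians so that the distance exceeds $n^{-1/3}$ with negligible probability.

## 3 Scores of Random Data

Put $D_k:=2^k-1$ and
$$Y(u,S):=\frac12\sum_{\emptyset\ne T\subseteq S}Z_{T\cup\{u\}}^2 .$$
For fixed $|S|=k\ge1$, Fact B and the tail of the Gamma distribution give, uniformly for $s=\Theta(\log N)$,
$$P(Y(u,S)\ge s)=(1+o(1))\frac{s^{D_k/2-1}e^{-s}}{\Gamma(D_k/2)}.\tag{3}$$

Let $k_0$ be a sufficiently large constant depending on $c$. Call $X$ *typical* if $|Z_U|\le\log N$ whenever $1\le|U|\le k_0+1$. By Hoeffding's inequality, random data fail to be typical with negligible probability.

**Lemma 2** There are constants $\kappa_k$ such that, uniformly over typical data and $|S|=k\le k_0$,
$$\log Q(u|S)=\log P(X_u)+\tfrac12Z_{\{u\}}^2+Y(u,S)-2^{k-1}\log n+\kappa_k+o(1).$$

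Proof. The cell with values $\sigma$ has $m=nP(\sigma)+O(\sqrt n\log N)$ rows and $b=mp+O(\sqrt n\log N)$ ones. By Stirling's formula, the logarithm of its factor is
$$\log\left(p^b(1-p)^{m-b}\right)+m\,\mathrm{KL}(b/m\,\|\,p)-\tfrac12\log n+\kappa(k,\sigma)+o(1)$$
for a constant $\kappa(k,\sigma)$. By Taylor's formula, the Kullback–Leibler term is
$$\frac{(b-mp)^2}{2p(1-p)\,nP(\sigma)}+o(1).$$
By Parseval's identity, these fractions sum to $\frac12\sum_{T\subseteq S}Z^2_{T\cup\{u\}}$. ∎

**Lemma 3** There is $k_2=O(\log n)$ such that, w.h.p., the following hold for all $u$ and $S\not\ni u$:

- (a) $2^{-\gamma(S)}<Q(u|\emptyset)$ if $|S|\ge k_2$.
- (b) $Q(u|S)<Q(u|\emptyset)$ if $|S|>k_0$.

Proof. On typical data, $Q(u|\emptyset)\ge P(X_u)/n=e^{-nH(p)+o(n)}$, where the entropy $H(p)$ is less than $\log2$.

Choose $k_2$ so that two rows agree on $k_2$ given columns with probability at most $n^{-2}$. For $|S|=k_2$ we have $E\gamma(S)\ge n-1$. Changing a row changes $\gamma(S)$ by at most one. By the bounded differences inequality, $\gamma(S)<n-1-n^{2/3}$ has probability at most $\exp(-2n^{1/3})$. A union bound over $N^{k_2}$ sets proves (a). By (1), it also proves (b) for $|S|\ge k_2$.

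Now let $k_0<k=|S|<k_2$, and condition on the columns in $S$. By Markov's inequality,
$$P\big(Q(u|S)\ge P(X_u)/n\big)\le\sqrt n\;E\sqrt{Q(u|S)/P(X_u)}.\tag{4}$$
The expectation is a product over the cells. In a cell with $m$ rows, $\xi:=m\,\mathrm{KL}(b/m\|p)$ satisfies $P(\xi\ge t)\le2e^{-t}$, so $Ee^{\xi/2}\le3$. For MDL, every cell therefore contributes at most $3n^{-1/4}$.

For the Bayesian scores, the contribution of a nonempty cell has two bounds.

- It is at most $\sqrt{p/2}+\sqrt{(1-p)/2}<1$. Indeed, the score predicts the first entry with probability $1/2$, and the Cauchy–Schwarz inequality bounds the sum over the other entries by one.
- It is $O(m^{-1/4})$. If $p/2\le b/m\le(1+p)/2$, Stirling's formula bounds the score factor by $O(m^{-1/2})$ times the maximum likelihood, uniformly for bounded $a$. Otherwise the factor is at most the maximum likelihood and $\xi=\Omega(m)$, so these outcomes contribute $e^{-\Omega(m)}$.

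Take $k_1=\lfloor\delta\log n\rfloor$ with $\delta>0$ small. W.h.p., all cells of all sets of size at most $k_1$ have at least $\sqrt n$ rows. For $k\le k_1$, the right side of (4) is then at most $\sqrt n\,N^{-c2^k/9}$. For $k>k_1$ there are at least $2^{k_1}$ nonempty cells, so it is at most $\exp(-n^{\Omega(1)})$. Multiplying by $N^{k+1}$ and summing over $k_0<k<k_2$ gives $o(1)$. ∎

### 3.1 A large sample

**Theorem 1** Let $c>4$. W.h.p., the first phase with the bound (1) examines $N^{O(\log N)}$ sets and leaves only the empty parent sets. It thus proves that the empty graph is optimal.

Proof. Let $1\le k=|S|\le k_0$. By Lemma 2 and (3), $Q(u|S)\ge Q(u|\emptyset)$ has probability $N^{-cD_k/2+o(1)}$. There are at most $N^{k+1}$ pairs $(u,S)$, and $k+1\le2D_k<cD_k/2$. Lemma 3 handles the larger sets and shows that the search stops at size $k_2$. ∎

### 3.2 A small sample

From now on $c$ is small. Put
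$$K:=\lfloor\log_2(4/c)\rfloor,\qquad D:=D_K,\qquad L:=\lceil(\log\log N)^2\rceil,$$
and take $k_0\ge K$. The integer $K$ is the largest maximizer of $F(k):=k-cD_k/2$, since $F(k)-F(k-1)=1-c2^{k-2}$.

Every statement below is made for $K$ above an absolute constant, and then for sufficiently large $N$. We write $\varepsilon_K$ for any positive quantity that depends only on $K$ and tends to zero as $K\to\infty$.

Let $y$ be an integer within 1 of
$$K\log N+(D/2-1)\log(K\log N)-\log\big(K!\,\Gamma(D/2)\big).$$
By (3), for $|S|=K$ and $|t|\le L+1$,
$$\binom{N-1}KP(Y(u,S)\ge y-t)=(1+o(1))\,\theta e^t,\qquad e^{-1}\le\theta\le e,\tag{5}$$
where $\theta$ does not depend on $t$.

Put $\tau:=y-\frac D2\log n+\kappa_K-\kappa_0=(F(K)+o(1))\log N$, and define
$$\mathrm{loss}(u,S):=\tau-\log\frac{Q(u|S)}{Q(u|\emptyset)},\qquad \mathrm{loss}(G):=\sum_u\mathrm{loss}(u,\Pi_u).$$
Maximizing $Q(G)$ means minimizing the loss. The empty set has loss $\tau=\Theta(\log N)$. On typical data, a set of size $K$ has loss $y-Y(u,S)+o(1)$.

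A *family* is a pair $f=(u,S)$ with $|S|=K$ and $u\notin S$. Its *child* is $u$, and it *contains* the elements of $S\cup\{u\}$. Its *vector* is $(Z_{T\cup\{u\}})_{\emptyset\ne T\subseteq S}\in\mathbb R^D$. It is *balanced* if
$$\frac{Y(u,T)}{Y(u,S)}\le\frac{|T|-1/2}K\quad(\emptyset\ne T\subsetneq S),\qquad \frac{Y(u,T)}{Y(u,S)}\ge\frac14\quad(T\subset S,\ |T|=K-1).$$
We also use the following terms.

- A family has *level* $\ell\in\{-L,\dots,L\}$ if it is balanced and $y-\ell\le Y(u,S)<y-\ell+1$. Such a family is *strong*. On typical data, its loss lies between $\ell-2$ and $\ell+1$.
- The *status* of a family is its level, or "none". The family is *borderline* if moving its vector by at most $n^{-1/5}$ can change its status.
- Two families are *adjacent* if their vectors share a statistic $Z_U$. For $(u,S)$ and $(v,R)$, this means that $u=v$ and $S\cap R\ne\emptyset$, or that $v\in S$ and $u\in R$. A family is adjacent to itself.

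Let $\zeta$ be the probability that a standard Gaussian vector is unbalanced. It is balanced if each of the sums $2Y(u,T)$ is within $D/(100K)$ of its mean $2^{|T|}-1$. Chi-square concentration therefore gives, for an absolute constant $\delta_0>0$,
$$\zeta\le2^{K+1}\exp(-\delta_02^K/K^2).\tag{6}$$

**Lemma 4**

- (a) A given family is borderline with probability at most $N^{-K-c/5+o(1)}$.
- (b) It has level $\ell$ with probability $\pi_\ell=(1-\zeta+o(1))P(y-\ell\le Y<y-\ell+1)$, uniformly in $\ell$. In particular, $e^\ell/5\le\binom{N-1}K\pi_\ell\le2e^\ell$.
- (c) Two nonadjacent families have levels $\ell,\ell'$ with probability $(1+O(N^{-c/6}))\pi_\ell\pi_{\ell'}$.
- (d) The expected number of pairs of distinct adjacent strong families is at most $N^{1/2+o(1)}$.

Proof. The status changes only across $O(L)$ spheres and $O(1)$ quadratic cones, within a shell where $Y=(K+o(1))\log N$. The points within $2n^{-1/5}$ of these boundaries have volume at most $n^{-1/5}N^{o(1)}$. The Gaussian density there is $N^{-K+o(1)}$. Fact B gives (a).

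The same estimate shows that replacing one or two nonadjacent vectors by independent Gaussian vectors changes the level probabilities by a factor $1+O(N^{-c/6})$. This gives (c). It also gives (b), by (5) and the independence of a Gaussian's direction and norm.

For (d), let $(u,S)$ and $(v,R)$ be distinct, adjacent and strong. Put $s:=|R\setminus(S\cup\{u\})|\le K-1$. Since $v\in S\cup\{u\}$, there are $O(N^{K+1+s})$ possible pairs with this $s$.

The statistics of $(v,R)$ that do not belong to $(u,S)$ carry at least a fraction $(s+1/2)/K$ of $Y(v,R)$. For $s\ge1$, this is the first balance condition with $T=R\cap(S\cup\{u\})$. For $s=0$ we have $v\ne u$, and it follows from the second condition with $T=R\setminus\{u\}$.

Half the sum of squares of all the distinct statistics of the pair is thus at least $(K+s+1/2-o(1))\log N$. By Fact B, this has probability at most $N^{-K-s-1/2+o(1)}$. ∎

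We record two consequences of (b)–(d) and the symmetry of the columns. First, the number $\nu_u$ of strong families containing $u$ satisfies
$$E\nu_u^2\le N^{o(1)}.\tag{7}$$
Second, let $W$ count the families of level $\ell$ with child $u$ and parents in a fixed set. Its mean $\mu$ is at most $N^{o(1)}$, so its variance is at most $\mu+o(1)$. Chebyshev's inequality gives
$$P(W\le\mu/2)\le5/\mu.\tag{8}$$

### 3.3 Exchanging parent sets

We first show how to move a chance dependence from one parent set to another.

Let $S,S'$ be ordered $K$-tuples such that their entries and $u$ are all distinct. Let $C(\sigma,\sigma')$ be the set of rows where $S$ has values $\sigma$ and $S'$ has values $\sigma'$. The *switch* performs the following for each unordered pair $\sigma\ne\sigma'$.

1. Set aside the last rows of the larger of $C(\sigma,\sigma')$ and $C(\sigma',\sigma)$, so that both have the same number $m$ of rows left.
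2. Suppose $X_u$ has $b$ ones in one of the two remaining sets and $b'\le b$ in the other. Flip $b-b'$ uniformly chosen ones of $X_u$ in the first set, and $b-b'$ uniformly chosen zeros in the second.

Call the result $X'$. Each outcome of step 2 has probability $\binom b{b-b'}^{-1}\binom{m-b'}{b-b'}^{-1}$, and so does its reversal. Thus the transition probabilities are symmetric. The number of ones is unchanged, so $P(X')=P(X)$, and $X'$ is random data if $X$ is. The switch is unchanged if $S$ and $S'$ are interchanged.

**Lemma 5** Fix $f=(u,S)$ and $f'=(u,S')$. Except with negligible probability:

- (a) The vector of $f'$ in $X'$ is within $n^{-1/5}$ of that of $f$ in $X$, with coordinates matched by the order of the tuples.
- (b) The vector of every family adjacent to neither $f$ nor $f'$ moves by at most $n^{-1/5}$.

Proof. Paired cells have the same expected size. By Hoeffding's inequality, we may assume that $O(\sqrt n\log N)$ rows are set aside and $O(\sqrt n\log N)$ entries are flipped.

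The rows not set aside contribute exactly the same amounts to the two vectors in (a), because their counts of ones have been exchanged. The rows set aside are chosen independently of $X_u$. Hoeffding's inequality for $X_u$ bounds their contribution to any coordinate by $O(n^{-1/4}\log^2N)$.

For (b), let $Z_U$ belong to such a family. It is unchanged unless $u\in U$. In that case, nonadjacency implies that $U$ has an element $v$ outside $S\cup S'\cup\{u\}$. The column $X_v$ is independent of the other columns and of the switch. Hoeffding's inequality for $X_v$, on the flipped rows, bounds the change of $Z_U$ by $O(n^{-1/4}\log^2N)$. ∎

Now fix a set $I$ of levels, and a set $\mathcal T\subseteq V^K$ containing a fraction $1-O(1/N)$ of all tuples. The *exchange procedure* receives data $X^0$ and *proposals* $S'_1,S'_2,\ldots\in\mathcal T$.

It lists the families with level in $I$ in uniformly random order, and writes each parent set as a uniformly ordered tuple. It then passes once through the list. If the current data are $X$ and the $j$-th entry is $f=(u,S)$, it does the following.

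1. Reject unless $S\in\mathcal T$ and the entries of $S$, the entries of $S'_j$ and $u$ are all distinct.
2. Put $f'=(u,S'_j)$, and obtain $X'$ by the switch.
3. Accept if all of the following hold: $f'$ is not strong in $X$; $f$ is not strong in $X'$; $f'$ has in $X'$ the level that $f$ has in $X$; and every other family keeps its status. Otherwise reject.
4. On acceptance, replace $X$ by $X'$ and the entry $f$ by $f'$.

Let $X^*$ be the final data. The procedure takes polynomial time, since the numbers $Z_U^2$ are rational and there are at most $N^{K+1}$ families.

Whatever the proposals are, each list entry keeps its child and level, and each family with level outside $I$ keeps its level.

**Theorem 2** Let $X^0$ be random data. Let the proposals be uniform on $\mathcal T$, independent of each other and of $X^0$. Then $X^*$ has exactly the law of $X^0$, also conditionally on the length of the list. The expected number of rejections is $o(N)$.

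Proof. Initially, data $X$ together with a particular list of length $k$ have probability $P(X)/(k!\,K!^k)$. An accepted step preserves this number. Its reversal proposes $S$, which is as likely as $S'_j$, and passes the same tests. Since the switch is symmetric, every step preserves the joint law of the data and the list. It also preserves the length. This proves the first claim.

Consequently, just before step $j$, the $j$-th entry is uniform among the families with level in $I$, given the current data. Summing over $j$, the expected number of rejections is at most
$$E\sum_{f\text{ strong in }X}\Pr(\text{a step on }f\text{ is rejected}\mid X),\tag{9}$$
where $X$ is random data. We bound the contributions of five events to (9).

(i) *Step 1 rejects.* There are at most $N^{1+o(1)}$ strong families in expectation. By symmetry this event affects a fraction $O(1/N)$ of them.

(ii) *A conclusion of Lemma 5 fails.* The contribution is negligible.

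(iii) *Some family containing $u$ is borderline in $X$.* For fixed $u$, this has probability at most $N^{-c/5+o(1)}$. By (7) and the Cauchy–Schwarz inequality, the contribution is at most $N^{1-c/10+o(1)}$.

(iv) *In $X$, a strong family other than $f$ is adjacent to $f$ or $f'$.* Adjacency to $f$ contributes at most $N^{1/2+o(1)}$ by Lemma 4(d). A family adjacent to $f'$ contains $u$ and an entry of the proposal. Given $X$, a strong family of this kind exists with probability $O(\nu_u/N)$. By (7), this contributes at most $N^{o(1)}$.

(v) *In $X'$, the family $f'$ is strong, and another strong family is adjacent to $f'$ or $f$.* Drop the requirement that $f$ be strong in $X$. The contribution is then the sum of the probabilities of this event over all $(u,S,S')$ that pass step 1, divided by $K!\,|\mathcal T|$. For each such triple, $X'$ is random data. Interchanging $S$ and $S'$ therefore turns the sum into the one bounded in (iv).

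Suppose none of these events occurs. By (ii) and (iii), $f'$ receives the level of $f$, and the families adjacent to neither keep their status. By (iv) and (v), among the families adjacent to $f$ or $f'$, only $f$ is strong in $X$ and only $f'$ is strong in $X'$. The step is accepted. ∎

### 3.4 The optimal score

The variable at position $i$ of a fixed order can use about a fraction $(i/N)^K$ of its families. By (5), its loss should be about $K\log(N/i)$, and these numbers sum to about $KN$. We show that choosing the order gains little.

**Lemma 6** With probability at least $1-\varepsilon_K$, every structure has loss at least $0.999KN$.

Proof. Fix an integer $q$ with $\frac1q\sum_{b=1}^q\log(q/b)\ge0.9995$, and fix $\delta>0$ with $(q+2)\delta\log q\le0.0001$. Put $t_b:=K\log(q/b)-\sqrt K$.

Apply Theorem 2 with all levels and $\mathcal T=V^K$. It suffices to prove the claim for $X^*$. With probability $1-\varepsilon_K$, $X^*$ is typical, satisfies Lemma 3, and has the following three properties.

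*First, the negative losses in any structure total at least $-\sqrt KN$.* For $1\le k\le k_0$, $k\ne K$ and constant $t$, Lemma 2 and (3) bound the expected number of $k$-sets with loss at most $t$, for a given child, by
$$O\left(N^{F(k)-F(K)}(\log N)^{(D_k-D)/2}\right)=o(1).\tag{10}$$
Here we used that $K$ is the largest maximizer of $F$.

By (3), (5) and (10), a given child has a set of size at most $k_0$ with loss below $-t$ with probability at most $3e^{-t/2}$, for $0\le t\le4\log N$. Hence w.h.p. no loss is below $-4\log N$. The negative part of a child's least loss, truncated there, has mean at most 6. Markov's inequality gives the claim.

*Second, at most $\delta N$ variables are exceptional.* We call $u$ exceptional if it has a parent set of loss at most $K\log q$ that does not form a strong family. Sizes other than $K$ are excluded by (10), Lemma 3 and $\tau\to\infty$, except with probability $o(1)$. For size $K$, (5) and Lemma 4(b) bound the probability by $3e^2q^K\zeta+o(1)$. This is at most $\varepsilon_K$ by (6), and Markov's inequality applies again.

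*Third, there are at most $\delta N$ rejections, and for each $b$, no set $A$ with $|A|\le bN/q$ contains more than $\delta N$ of the proposals made for entries of level at most $t_b+2$.* The expected number of these entries is at most $24e^{t_b}N$. So, with probability $1-\varepsilon_K$, it is at most $e^{t_b+\sqrt K/2}N$ for every $b$.

Condition on such an initial list. Each proposal lies in $A$ independently, with probability at most $(b/q)^K=e^{-t_b-\sqrt K}$. The probability that more than $\delta N$ do so is at most
$$\left(e^{1-\sqrt K/2}/\delta\right)^{\delta N}\le4^{-N}.$$
A union bound over $A$ and $b$, together with Theorem 2, gives the claim.

Now take any structure, and cut a topological order into $q$ blocks at the positions $\lfloor bN/q\rfloor$. Consider a variable in block $b$ with loss at most $t_b$. Either it is exceptional, or it uses a rejected entry, or it uses a proposal of level at most $t_b+2$ inside the first $b$ blocks. There are at most $(q+2)\delta N$ such variables in all. The total loss is therefore at least
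$$\sum_{b=1}^q(N/q-1)\max(t_b,0)-(q+2)\delta NK\log q-\sqrt KN\ \ge\ 0.999KN.\qquad∎$$

## 4 Lower Bounds

There is an absolute constant $c_0>0$ such that the next two theorems hold for every rational $c\in(0,c_0)$, every rational $p\in(0,1)\setminus\{1/2\}$, and each score of Section 2.1.

**Theorem 3** Fix $0<\varepsilon<1$. For large $N$, random data have the following property with probability at least $0.9$. If some boxes cover all structures, and each has an $N^{1-\varepsilon}$-local certificate of a bound $B\le\mathrm{opt}+N$, then there are more than $2^{N^{1-\varepsilon}}$ boxes.

A *bounding algorithm* returns a value $B\ge\mathrm{opt}$ on every data set, where $B=\infty$ is allowed. An exact learner stopped after a time limit gives such an algorithm.

**Theorem 4** Suppose a bounding algorithm runs in time $T(N)$. Suppose that, for all large $N$, it returns $B\le\mathrm{opt}+N$ on random data with probability at least $1/2$. Then, for some constant $\Delta$, random formulas on $M$ variables can be refuted in time $O(T(2M))+M^{O(1)}$.

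Under Feige's hypothesis, $T$ is therefore not polynomial. Under the stronger assumption that no $\Delta$ and $\varepsilon>0$ permit refutation in time $2^{O(M^{1-\varepsilon})}$, it is not $2^{O(N^{1-\varepsilon})}$ for any $\varepsilon>0$. The recent subexponential algorithms for 3-SAT, discussed in [14], do not reach that running time.

The proofs also apply if structures may have at most $K$ parents per variable. In that case the first phase takes polynomial time.

### 4.1 From a formula to a data set

Put
$$\ell^*:=\lceil K/2\rceil,\qquad r:=\lceil K/3\rceil,\qquad J_0:=\lfloor e^{K/2}/10\rfloor,\qquad J:=\lceil\sqrt{\log N}\rceil.$$
Take an integer $\Delta\ge4rKe^{\ell^*}$ that is large enough for Lemma 1.

Given a formula, identify $V$ with its $N=2M$ literals. If an odd $N$ is needed, add one more element, give it no parents, and place it last in all the orders below. This changes no estimate.

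The construction has three steps.

1. Shuffle the clauses and divide them into groups of $r$, ignoring any remainder. The first $K$ literals of each group form a proposal.
2. Draw random data $X^0$. If it has more families of level $\ell^*$ than there are proposals, abort and return $X^*=X^0$.
3. Otherwise run the exchange procedure with $I=\{\ell^*\}$, taking for $\mathcal T$ the set of tuples that can arise from $r$ clauses.

A run is *good* if it does not abort, has at most $N/K$ rejections, and returns typical data.

For a random formula, the proposals are independent and uniform on $\mathcal T$. By Theorem 2, $X^*$ is then exactly random data. The run aborts with probability at most $1/K+o(1)$, by Lemma 4(b). It is therefore good with probability at least $1-\varepsilon_K$.

We next assign a structure $G(\omega)$ to every assignment $\omega$. Put the true literal of the $j$-th Boolean variable at position $j$, and its false literal at position $M+j$. Write $i(u)$ for the position of $u$. A family is *available* if its parents precede its child. This depends on at most $K+1$ bits of $\omega$.

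Call a family *old* if its level in $X^0$ lies in $\{0,\dots,L\}\setminus\{\ell^*\}$. It has the same level in $X^*$. For each $u$ and each of its two possible positions, consider the old families with child $u$ that are available for some assignment giving $u$ that position. The *shortlist* consists of the $J$ of lowest level, or all of them if there are fewer. Ties are broken at random.

The parent set of $u$ in $G(\omega)$ is given by the first applicable rule.

1. Suppose that $N/2<i(u)\le0.55N$, that $u$ received at least $J_0$ proposals, and that none was rejected. If one of its first $J_0$ proposals comes from a group whose literals are all true, use the first such proposal.
2. Use an available shortlisted family of lowest level, with ties broken in a fixed way.
3. Use the empty set.

All parents precede their children, so $G(\omega)$ is a structure. Each parent set depends on $O(\sqrt{\log N})$ bits. In a good run, each local loss lies in $[-2,\tau]$.

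**Lemma 7** Fix a formula that passes the test of Lemma 1 and has a pseudo-solution $\tilde E$ of degree $\sqrt N$. The probability that the run is good and
$$\tilde E\,\mathrm{loss}(G(\omega))>0.996KN$$
is at most $\varepsilon_K$.

Proof. Put $\lambda_i:=K\log(N/i)$. Let $b_i:=\ell^*$ for $N/2<i\le0.55N$, and $b_i:=\lambda_i$ otherwise. We have $\sum_i\lambda_i\le KN$, and $0.597K\le\lambda_i\le K$ in that interval. Hence
$$\sum_ib_i\le0.9953KN.\tag{11}$$

Let $\ell_u(\omega)$ be the lowest level of an available shortlisted family, or $\tau$ if there is none. Put $e_u:=\max(\ell_u-\lambda_{i(u)},0)$.

Let $g_u(\omega):=1$ if $u$ has fewer than $J_0$ proposals, or if none of its first $J_0$ comes from an all-true group. Otherwise, and in aborted runs, let $g_u:=0$. In a good run,
$$\mathrm{loss}(u,\Pi_u(\omega))\le b_{i(u)}+1+e_u+Kg_u+K\cdot\mathbf 1[u\text{ has a rejection}].$$
Both sides depend on $O(\sqrt{\log N})$ bits, so $\tilde E$ preserves the inequality. By (11),
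$$\tilde E\,\mathrm{loss}(G(\omega))\le0.9953KN+2N+\tilde E\sum_u(e_u+Kg_u).\tag{12}$$
The last term is nonnegative in every run. We show that its mean over the random choices of the construction is at most $\varepsilon_KKN$. Markov's inequality then proves the lemma. By linearity, we may take this mean $E$ before applying $\tilde E$.

*The terms $e_u$.* Interchanging the two columns of a Boolean variable preserves the law of $X^0$. So $E\sum_ue_u(\omega)$ does not depend on $\omega$, and we may estimate it for a uniformly random $\omega$.

With probability $1-N^{-1/2+o(1)}$, the literal $u$ and all parents in its strong families in $X^0$ belong to distinct Boolean variables. This follows from Lemma 4(d) for equal literals, and from (7) and symmetry for opposite literals. In that case, given $i(u)$, the shortlisted families are available independently, each with probability at least $2^{-K}$. So a full shortlist has no available member with probability at most $(1-2^{-K})^J$. Thus, except with probability $o(1/\log N)$, the value $\ell_u$ is what it would be if all old families were shortlisted.

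Let $i=i(u)\ge N/\log^2N$. By Lemma 4(b), the expected number of available families of level $\ell$ with child $u$ in $X^0$ is at least $e^{\ell-\lambda_i}/6$. By (8), there is none with probability at most $30e^{\lambda_i-\ell}$. For $\ell=L$, this is $o(1/\log N)$. Summing over the levels, and allowing one unit each for rounding and for the omitted level $\ell^*$, we obtain
$$E[e_u\mid i(u)=i]\le2+\frac{30}{1-e^{-1}}+o(1)<50.$$
The earlier positions contribute at most $\tau N/\log^2N=o(N)$. Hence $E\sum_ue_u\le51N$.

*The terms $g_u$.* By (8), $u$ has fewer than $J_0$ families of level $\ell^*$ with probability at most $25e^{-K/2}$. Otherwise, in a run that does not abort, its first $J_0$ groups are a uniform sample of clauses without replacement. Therefore
$$Eg_u(\omega)=a_1+a_2\psi(\alpha(\omega)),\qquad 0\le a_1\le\varepsilon_K,\quad 0\le a_2\le1,$$
where $a_1,a_2$ do not depend on $\omega$. By inclusion and exclusion, $\psi$ is a polynomial of degree at most $rJ_0$, and $\psi(t)=(1-t^r)^{J_0}+o(1)$ uniformly on $[0,1]$.

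Since $0.24\,e^{3/2}>1$, we have $J_0\,0.24^r\to\infty$ as $K\to\infty$. Thus $\psi\le\varepsilon_K$ on $[0.24,1]$. By the Markov–Lukács representation of polynomials nonnegative on an interval,
$$\varepsilon_K-\psi(t)=(t-0.24)\,\sigma_1(t)+(1-t)\,\sigma_2(t),$$
where $\sigma_1,\sigma_2$ are sums of squares of degree $O(rJ_0)$.

Substitute $t=\alpha$. The function $1-\alpha$ is an average of indicators of degree 3, each equal to its own square. By Lemma 1, $\alpha-0.24$ is a sum of squares minus $\beta$. The definition of a pseudo-solution gives $\tilde E\psi(\alpha)\le\varepsilon_K$. Thus the last term of (12) has mean at most $\varepsilon_KKN$. ∎

### 4.2 Branch and bound

Proof of Theorem 3. Generate the data from a random formula. By Fact A and Lemmas 1, 6 and 7, the following hold with probability at least $0.95$:

- The run is good, and every structure has loss at least $0.999KN$.
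- There is a pseudo-solution of degree $\Omega(N)$ with $\tilde E\,\mathrm{loss}(G(\omega))\le0.996KN$.

Let $d_j$ count the parent sets of $G(\omega)$ that depend on $\omega_j$. If $v,\bar v$ are the literals of that variable, then $d_j$ is at most $2+\nu_v+\nu_{\bar v}$ plus the number of clauses containing the variable. By (7), we may also assume $\sum_jd_j^2\le N^{1+o(1)}$, which holds w.h.p.

Give each $u$ its own $\lceil2\log_2\log N\rceil$ extra bits. Let $G^+$ be $G(\omega)$ with the parent set of $u$ emptied whenever all these bits are zero. For uniform extra bits, this happens with probability $\rho=\Theta(1/\log^2N)$. Each parent set of $G^+$ depends on at most $w=O(\sqrt{\log N})$ bits.

Suppose that at most $2^t$ boxes cover all structures, where $t=N^{1-\varepsilon}$. For uniformly random bits, some box contains $G^+$ with probability at least $2^{-t}$. We show that every $N^{1-\varepsilon}$-local certificate for this box has $B>\mathrm{opt}+N$.

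*Forcing $G^+$ into the box.* Membership is a conjunction of constraints on at most $w$ bits each. We use a standard argument for such conjunctions (compare [18]).

Choose a maximal collection of nonconstant constraints on disjoint sets of bits. Each fails with probability at least $2^{-w}$, so there are at most $2^wt$ of them. Fix their bits so that the conditional probability of membership does not decrease. Every nonconstant constraint loses a free bit.

After $w$ such rounds, all constraints are constant, and hence true. We have fixed a set $H$ of at most $w^22^wt=N^{1-\varepsilon+o(1)}$ bits. Let $G^\circ$ be $G^+$ with the bits in $H$ overwritten by their fixed values. Then $G^\circ$ always lies in the box.

Call $u$ *affected* if its parent set in $G(\omega)$ depends on a bit in $H$, or if one of its extra bits lies in $H$. By the Cauchy–Schwarz inequality, the number of affected variables is at most
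$$|H|+\Big(|H|\sum_jd_j^2\Big)^{1/2}\le N^{1-\varepsilon/2+o(1)}.$$

*Evaluating the certificate.* Let $\mathcal E$ apply $\tilde E$ to $\omega$ and the uniform mean to the extra bits. Local losses lie in $[-2,\tau]$, so
$$\mathcal E\,\mathrm{loss}(G^\circ)\le0.996KN+(\tau+2)\left(\rho N+N^{1-\varepsilon/2+o(1)}\right)=0.996KN+o(N).\tag{13}$$

Substitute $G^\circ$ into (2). For fixed extra bits, each $h_j(G^\circ)$ has degree at most $wN^{1-\varepsilon}=o(N)$. Hence $\mathcal Eh_j(G^\circ)^2\ge0$.

Next consider a cluster $C$. If it has at least $1/\rho$ unaffected members, each of them contributes at least $\rho$ to $\mathcal Es_C(G^\circ)$, and the other members contribute nonnegative amounts. Otherwise $|C|\le N^{1-\varepsilon/2+o(1)}$, and $s_C(G^\circ)-1$ is a nonnegative function of $o(N)$ bits. In both cases $\mathcal E(s_C(G^\circ)-1)\ge0$.

It follows that $B\ge\mathcal E\log Q(G^\circ)$. Every structure has loss at least $0.999KN$, so (13) gives
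$$B-\mathrm{opt}\ge0.003KN-o(N)>N.\qquad∎$$

### 4.3 Arbitrary exact algorithms

Proof of Theorem 4. One trial on a formula with $\Delta M$ clauses proceeds as follows.

1. Apply the test of Lemma 1 and the construction of Section 4.1. Give no answer unless the formula passes and the run is good.
2. Run the bounding algorithm on $X^*$, and put
$$\Lambda:=N\tau+\sum_u\log Q(u|\emptyset)-B.$$
3. Answer "unsatisfiable" if $\Lambda\ge0.997KN$.

Apart from the bounding algorithm, this takes polynomial time. It suffices to compute $\Lambda$ with error at most $N$, and to implement the random choices with exponentially small error.

For a random formula, $X^*$ is random data. By Lemma 6 and the assumption on the algorithm, with probability at least $1/2-\varepsilon_K\ge0.45$ the trial reaches step 2 and $\Lambda\ge0.999KN-N$. It then answers "unsatisfiable".

Now take any satisfiable formula that passes the test. Apply Lemma 7 with $\tilde E$ equal to evaluation at a satisfying assignment $\omega$. The bound $B$ is valid on all data, so $\Lambda\le\mathrm{loss}(G(\omega))$. The trial therefore answers "unsatisfiable" with probability at most $\varepsilon_K$.

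Finally, given $4\Delta M$ clauses, run one trial on each quarter, and answer "unsatisfiable" if any trial does. A random formula receives this answer with probability at least $1-0.55^4>0.9$. A satisfiable formula receives it with probability at most $4\varepsilon_K<0.01$. ∎

## 5 Concluding Remarks

On independent biased bits, B&B finishes in quasi-polynomial time from $N^c$ samples when $c>4$. When $c$ is small, it needs $2^{N^{1-\varepsilon}}$ leaves in the model of Section 2.2. Tighter bounds on parent sets, such as those of [5, 17], cannot remove this obstacle, because the model already includes perfect pruning of dominated parent sets.

The results have several limits.

- Our $c_0$ is extremely small. The theorems are asymptotic and do not contradict the speedups measured in [17].
- Theorem 3 does not cover the merging of subproblems in dynamic programming, or arbitrary cuts on many variables. These fall under Theorem 4, whose hardness consequences are conditional.
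- Neither theorem excludes a heuristic that finds an optimal structure without guaranteeing it.
- The uniform prior over structures is used throughout. A prior that charges a multiple of $\log N$ for each edge changes the analysis.

It remains open to find the largest $c$ for which the lower bounds hold, and to extend them to networks with edges, such as many independent copies of a fixed network.
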